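# Necessary and sufficient moment conditions for the coverage accuracy of bootstrap and optimal confidence regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall's theorem on Edgeworth expansions of bootstrap distributions, and its multivariate version in Wood (2025), are used to show that bootstrap regions based on asymptotically $\chi^2$ statistics have coverage error $O(n^{-2})$. We determine how many moments this accuracy requires. Assuming finite variance and a Cramér-type condition, we find the leading term of the coverage error in the smooth function model. For a vector mean, at any sufficiently high nominal level, the error is $O(n^{-2})$ if and only if the population has six moments. We then show that the bootstrap is far from optimal. Over populations with $p>2$ bounded moments, the smallest coverage error attainable by an efficient region is of exact order $n^{-(p-2)}$. For $p\le6$ this is the square of the bootstrap rate. In particular, four moments are necessary and sufficient for some efficient region to have error $O(n^{-2})$.

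## 1 Introduction

A bootstrap confidence region built from an asymptotically $\chi^2$ statistic is usually said to have coverage error $O(n^{-2})$; see Hall (1988), Beran (1988) and Fisher et al. (1996). The standard justification passes through Theorem 5.1 of Hall (1992), which assumes an unspecified number of moments. Wood (2025) gave a multivariate version with an explicit condition. For an error of order $n^{-2}$ it asks for at least 36 moments of the vectors being averaged, and hence 72 moments of the data in the case of a Studentized mean. Wood points to minimal moment conditions as an open problem.

We take up this problem for coverage probabilities, which are what the expansions are meant to deliver. There are two questions: for which populations does the bootstrap have its advertised accuracy, and could another method do better?

Theorem 1 addresses the first. When the sixth moment is infinite, the error is governed by the rare samples that contain one observation of size about $n^{1/2}$. We compute their effect and show that, at high nominal levels, it always has the same sign. This gives a criterion that applies to each individual population. Theorem 2 answers the second question. A suitable treatment of large observations doubles the exponent in the coverage error without any first-order loss of efficiency, and no efficient method can do better.

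Edgeworth expansions under reduced moment conditions were obtained by Hall (1987), Bhattacharya and Ghosh (1988) and Babu and Bai (1993), and a one-term bootstrap version by Bloznelis and Putter (2003). The closest recent work is Das (2026), on componentwise self-normalized sums. It contains expansions with remainder $O(n^{-(p-2)/2})$ under $p$ moments, and $O(n^{-2})$ coverage for certain calibrated bootstrap rules, one of them under six moments. Our Proposition 1 and Theorem 1(i) are of the same kind, and are not the main novelty here. Worst-case bounds over moment classes, such as those of Das, do not say which populations attain a given rate, and they concern particular procedures.

Characterizations of convergence rates go back to Ibragimov (1966). Our Theorem 1 is modelled on the leading-term result of Hall and Wang (2004) for the normal approximation to Student's statistic. Müller (2020) showed that the bootstrap gives no refinement for Pareto tails of index between 2 and 3, and improved on the $t$-test there by modelling the largest observations. Theorem 2 uses no model for the tails. Worst-case coverage error was studied, in other forms, by Hall and Jing (1995) and Calonico et al. (2022). To our knowledge, parts (ii)–(iv) of Theorem 1 and both parts of Theorem 2 are new.

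The results are stated in Section 2, and Section 3 collects the definitions used in the proofs. Section 4 establishes a general expansion, and Section 5 analyses the bootstrap with and without a large observation. The theorems are proved in Sections 6 and 7, and Section 8 contains discussion.

## 2 Notation, assumptions and main results

### 2.1 Notation and assumptions

Let $X_1,\dots,X_n$ be independent copies of $X\sim P$ in $\mathbb R^d$, with mean $\mu$ and finite nonsingular covariance matrix $\Sigma$. The parameter is $g(\mu)$, where $g:\mathbb R^d\to\mathbb R^q$ is measurable. On an open set $O\ni\mu$, we assume that $g$ is smooth (infinitely differentiable) and that its Jacobian $\dot g$ has rank $q$.

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in O$ and $\Sigma$ positive definite. Fix compact sets $\Theta_K\subset\operatorname{int}\Theta_{K+1}$ with union $\Theta$, and put
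$$W_\theta=\{\dot g(\mu)\Sigma\dot g(\mu)^\top\}^{-1/2},\qquad J_\theta=W_\theta\,\dot g(\mu).$$
For a law $Q$ write $\theta(Q)=(\mu_Q,\Sigma_Q)$. Let $Q_n$ be the empirical law of a sample of size $n$ from $Q$, and let $\hat\theta=(\bar X,\hat\Sigma)=\theta(Q_n)$. Define
$$T(\gamma)=n^{1/2}W_{\hat\theta}\{g(\bar X)-\gamma\},\qquad T_0=T\{g(\mu_Q)\},\qquad H(x;Q)=\Pr\nolimits_Q(\|T_0\|^2\le x),$$
with $\|T\|=\infty$ if $\hat\theta\notin\Theta$. The bootstrap region of level $\alpha$ is
$$\{\gamma:\ H(\|T(\gamma)\|^2;P_n)\le\alpha\},$$
and $\Delta_n$ denotes its coverage probability minus $\alpha$. When $g$ is the identity this is the bootstrap Hotelling region or, for $d=1$, the symmetric bootstrap-$t$ interval. We write $F_q$ for the $\chi^2_q$ distribution function, $x_\alpha=F_q^{-1}(\alpha)$, and $Z\sim N_q(0,I)$.

We require Cramér's condition to survive small polynomial perturbations.

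**Condition (C).** For each integer $s$ there is $c>0$ such that
$$\limsup_{\|t\|\to\infty}\ \sup_r\ \big|E\exp\{it^\top X+ir(X)\}\big|<1,$$
where $r$ ranges over real polynomials of degree at most $s$ with coefficients bounded by $c\|t\|$.

Condition (C) holds if $P$ has an absolutely continuous component. More generally, it holds if a component of $P$ is the image of a density on a connected open set under a real-analytic map $f$ whose range is not in a hyperplane. This covers densities on spheres and vectors of powers of a continuous variable. To see it, fix a unit vector $t_0$. Some partial derivative of $t_0^\top f$ is bounded away from zero on a ball of positive mass. Approximate the density in $L^1$ by smooth functions and integrate by parts. The contribution of this ball then tends to zero, uniformly for $t/\|t\|$ near $t_0$ and small $c$. Compactness of the unit sphere completes the argument.

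### 2.2 The main results

Let $N$ be Poisson with mean 1, independent of $Z$. For $u\ge0$ put
$$R_u=\frac{(Z_1+u)^2}{1+u^2}+\sum_{j=2}^qZ_j^2,\qquad R_u^*=\frac{\{Z_1+(N-1)u\}^2}{1+Nu^2}+\sum_{j=2}^qZ_j^2 .$$
Let $x_\alpha(u)$ be the $\alpha$-quantile of $R_u^*$, and define
$$\psi_\alpha(u)=\Pr\{R_u\le x_\alpha(u)\}-\alpha .$$
Finally, put
$$\Xi=\|J_\theta(X-\mu)\|,\qquad \delta_n=nE\min\big(n^{-1/2}\|X-\mu\|,\ n^{-3}\|X-\mu\|^6\big).$$
Finite variance implies $\delta_n\to0$, and $n^2\delta_n$ increases to $E\|X-\mu\|^6$.

**Theorem 1.** *Suppose that $P$ satisfies (C), and let $0<\alpha<1$.*

*(i) If $E\|X\|^6<\infty$, then $n^2\Delta_n$ converges to a finite limit.*

*(ii) If $E\|X\|^6=\infty$, then $\Delta_n=nE\,\psi_\alpha(n^{-1/2}\Xi)+o(\delta_n)$.*

*(iii) Let $q=d$. There is $\alpha_0<1$, depending only on $q$, such that for every $\alpha\ge\alpha_0$,*
$$n^{-2}+\sup_{m\ge n}|\Delta_m|\ \asymp\ \sup_{m\ge n}\delta_m .$$
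*In particular, $\Delta_n=O(n^{-2})$ if and only if $E\|X\|^6<\infty$. For $2<p<6$, $\Delta_n=O(n^{-(p-2)/2})$ if and only if $\Pr(\|X\|>t)=O(t^{-p})$.*

*(iv) Let $q=d$, and let $\Pr(\Xi>t)$ be regularly varying with index $-p$, where $2<p<6$. Then*
$$\frac{\Delta_n}{n\Pr(\Xi>n^{1/2})}\to p\int_0^\infty\psi_\alpha(u)u^{-p-1}du .$$
*For each $\alpha>1-e^{-1}$, the limit is nonzero except possibly at isolated values of $p$.*

For the second theorem, fix a law $P_*$ satisfying (C). Let $\mathcal P(p,K)$ be the class of laws with
$$E\|X\|^p\le K,\qquad\theta(P)\in\Theta_K,\qquad P\ge K^{-1}P_* .$$
Call a sequence of regions *efficient* if, for each fixed $P$ in the class and each $c>0$, with probability tending to one it lies between the two ellipsoids $\{\gamma:\|T(\gamma)\|^2\le x_\alpha\pm c\}$. Some such requirement is needed, since a randomized region that ignores the data can have exact coverage.

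**Theorem 2.** *Let $0<\alpha<1$.*

*(i) Given $2<p_1\le p_2<\infty$, there are nonrandomized ellipsoids $\mathcal C_n$, depending only on the data and on $g,\alpha,p_1,p_2$, with the following property. For every $p\in[p_1,p_2]$, every $K$ and every $P_*$, they are efficient and*
$$\sup_{P\in\mathcal P(p,K)}\big|\Pr\nolimits_P\{g(\mu_P)\in\mathcal C_n\}-\alpha\big|=O(n^{-(p-2)}).$$

*(ii) Let $P_*$ have a bounded density and bounded support, let $p>2$, and let $K$ be sufficiently large. Then every efficient sequence of regions satisfies*
$$\liminf_{n\to\infty}\ n^{p-2}\sup_{P\in\mathcal P(p,K)}\big|\Pr\nolimits_P\{g(\mu_P)\in\mathcal C_n\}-\alpha\big|>0 .$$

For example, consider the mean of a Student population with five degrees of freedom, and let $\alpha\ge\alpha_0$. The bootstrap interval overcovers by an amount of exact order $n^{-3/2}$. With $p_1<p_2=5$, the interval of Theorem 2 has error $O(n^{-3+c})$ for every $c>0$.

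## 3 Definitions used in the proofs

Fix an even integer $s\ge8$ and write $\epsilon=n^{-1/2}$. Bounds are asserted for all sufficiently large $n$, and $c,C$ denote positive constants.

### 3.1 Weights and the classes $\mathcal Q_n(K)$

For $X\sim Q$ put $Y=\epsilon\Sigma_Q^{-1/2}(X-\mu_Q)$. In multi-index notation, let
$$\lambda_\beta(Q)=nEY^\beta\quad(3\le|\beta|\le s-1),\qquad L=L(Q)=nE\|Y\|^s .$$
We use polynomials in $(\epsilon,\lambda)$, giving $\epsilon$ weight 1 and $\lambda_\beta$ weight $|\beta|-2$. Suppose that $\|Y\|\le1$. Since $nE\|Y\|^2=d$, Hölder's inequality gives
$$\epsilon^{s-2}\le L\le d,\qquad nE\|Y\|^k\le CL^{(k-2)/(s-2)}\quad(2\le k\le s).\tag{1}$$
So a monomial of weight $j$ is $O(L^{j/(s-2)})$, and is $O(L)$ if $j\ge s-2$.

Let $\mathcal Q_n(K)$ consist of the laws $Q$ for which $\theta(Q)\in\Theta_K$, $\|Y\|\le1$ almost surely, and
$$\iint_{\|x\|,\|x'\|\le K}[1-\cos\{\ell(x)-\ell(x')\}]\,Q(dx)Q(dx')\ge K^{-1}\min(1,\|t\|^2)\tag{2}$$
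for all $\ell(x)=t^\top x+r(x)$. Here $\|t\|\le n^{2s}$, and $r$ has degree at most $s$ and coefficients bounded by $\|t\|/K$. The classes increase with $K$. Over the whole space, the integral in (2) equals $1-|Ee^{i\ell(X)}|^2$.

A law satisfying (C) satisfies (2) for some $K$ and all $n$. For $\|t\|$ larger than some $t_1$, this follows by restricting the integral to a large ball. For $\|t\|\le t_1$ and $r=0$, the integral over a large fixed ball is at least $c\|t\|^2$, because (C) forces $|Ee^{it^\top X}|<1$ for $t\ne0$. Adding $r$ changes that integral by at most $C\|t\|^2/K$. The integrand is nonnegative, so (2) also holds, with a larger $K$, for all laws that dominate a fixed multiple of the given law on that ball.

### 3.2 Test laws

A *test law* is the law of $\mu+\Sigma^{1/2}X_0$, where $X_0$ has mean zero, identity covariance, bounded support and a bounded density. For fixed $X_0$ and $\theta$ in a compact set, these laws lie in one class $\mathcal Q_n(K)$. They have $\lambda_\beta=\epsilon^{|\beta|-2}\kappa_\beta$, where $\kappa_\beta=EX_0^\beta$, and $L=O(\epsilon^{s-2})$.

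Perturbing the uniform density on a cube by polynomials orthogonal to all quadratics shows that the possible vectors $\kappa$ include an open set. This gives the first of the following facts. The second follows from Hoeffding's inequality.

**(T1)** A polynomial in $(\epsilon,\lambda)$ that is $o(\epsilon^j)$ along every test law with a given $\theta$ has no terms of weight $j$ or less.

**(T2)** Under a test law, outside an event of probability $O(e^{-c\sqrt n})$, $\hat\theta$ and the standardized sample moments of order at most $s$ are within $O(\epsilon^{1/2})$ of their population values.

### 3.3 Power sums and the exceptional set

Let $\xi(y)=(y^\beta)_{1\le|\beta|\le s}$. For a sample from $Q$, with $\theta=\theta(Q)$, write
$$S=\sum_i\xi(Y_i)=(z,S'),\qquad z=\sum_iY_i .$$
Let $w$ be the vector made up of $w_1=\epsilon z$, $w_2=\sum Y_iY_i^\top-I$, and the $S_\beta$ with $|\beta|\ge3$. Then
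$$\bar X=\mu+\Sigma^{1/2}w_1,\qquad\hat\Sigma=\Sigma^{1/2}(I+w_2-w_1w_1^\top)\Sigma^{1/2}.$$

The values of $Y$ for the law $Q_n$ are $\hat Y_i=\hat\Sigma^{-1/2}\Sigma^{1/2}(Y_i-\epsilon w_1)$. For $|\beta|\ge3$, expand $\sum_i(Y_i-\epsilon w_1)^\beta$ and substitute $n=\epsilon^{-2}$ and $z=w_1/\epsilon$. The result is a polynomial in $(w,\epsilon)$ without constant term. Since $s$ is even, it follows that both $\lambda(Q_n)$ and $L(Q_n)$ are smooth functions of $(w,\epsilon,\theta)$ near $w=0$, and vanish at $(w,\epsilon)=(0,0)$.

By *reflection* we mean the map $(\epsilon,S_\beta)\mapsto(-\epsilon,(-1)^{|\beta|}S_\beta)$. It fixes $\hat\theta$ and $L(Q_n)$, and multiplies $\lambda_\beta(Q_n)$ by $(-1)^{|\beta|}$.

The idea that an empirical law inherits a weak form of Cramér's condition, used in the next lemma, also appears in Song (2018).

**Lemma 1.** *Given $K$ and $c_1>0$, there is $K'$ such that, uniformly in $Q\in\mathcal Q_n(K)$,*
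$$\Pr\nolimits_Q\{\|w\|>c_1\ \text{ or }\ Q_n\notin\mathcal Q_n(K')\}=O\{L(Q)\}.$$

**Proof of Lemma 1.** We may assume that $L$ and $c_1$ are small. By (1), $Ew$ is then small. Rosenthal's inequality gives $E\|w_1\|^{s-2}\le C\epsilon^{s-2}$ and, for $|\beta|\ge2$,
$$E|S_\beta-ES_\beta|^{s-2}\le C\big\{(nE\|Y\|^4)^{(s-2)/2}+nE\|Y\|^{2s-4}\big\}\le CL .$$
Hence $\Pr(\|w\|>c_1)=O(L)$. If $\|w\|\le c_1$ then $\hat\theta\in\Theta_{K+1}$, and $\|\hat Y_i\|\le1$ because $\sum\hat Y_i\hat Y_i^\top=I$.

It remains to check (2) for $Q_n$. Divide the integrand by $\min(1,\|t\|^2)$. The resulting kernel is bounded by a constant. It is Lipschitz in $(\|t\|,\ell/\|t\|)$ with constant $O(n^{2s})$, so it suffices to consider a net whose size is polynomial in $n$. At each point of the net, the double integral against $Q_n$ has mean at least $(1-1/n)/K$, and changing one observation changes it by $O(1/n)$. The bounded differences inequality now gives (2) for $Q_n$, with $2K$ in place of $K$, outside an event of probability $O(e^{-cn})$. $\square$

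## 4 An expansion with a Lyapunov remainder

**Proposition 1.** *Let $\tau$ be a parameter, including $\theta$ among its components, that ranges over a compact set. Let $v\in\mathbb R^q$ and $x>0$ be smooth functions of $(w,\epsilon,\tau)$, defined for $(w,\epsilon)$ near $(0,0)$ and $\tau$ near that set. There is a polynomial $A(\tau;\epsilon,\lambda)$ of weight at most $s-3$, with coefficients smooth in $\tau$, such that for each $K$,*
$$\Pr\nolimits_Q(\|T_0+v\|^2\le x)=A\{\tau;\epsilon,\lambda(Q)\}+O\{L(Q)\}$$
*uniformly in $\tau$ and in $Q\in\mathcal Q_n(K)$ with $\theta(Q)=\theta$. Its constant term is $\Pr\{\|Z+v(0,0,\tau)\|^2\le x(0,0,\tau)\}$. At any $\tau$ for which $v\equiv0$ and $x$ is invariant under reflection, only even weights occur.*

By Lemma 1, it does not matter how the event is defined when $w$ is not small. By (T1), $A$ is unique, so the coefficients obtained on different compact sets agree.

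We begin by smoothing the event. Write $T_0=W_{\hat\theta}U(z)$, where
$$U(z)=\epsilon^{-1}\{g(\mu+\epsilon\Sigma^{1/2}z)-g(\mu)\},$$
and regard $G=\|T_0+v\|^2-x$ as a function of $S$. If $c_0$ is small enough, then
$$\|\nabla_zG\|\ge c_0\ \text{ and each $S$-derivative of $G$ is bounded, on }\{\|w\|\le c_0,\ |G|\le c_0\}.\tag{3}$$
Here $\nabla_z$ includes the dependence through $w_1=\epsilon z$. To verify (3), note that on this set $U$ and its derivatives are bounded and $\|T_0+v\|$ is bounded below. Moreover, the $z$-Jacobian of $T_0+v$ is $W_{\hat\theta}\dot g(\bar X)\Sigma^{1/2}+O(\epsilon)$, which is close to a matrix with orthonormal rows.

Let $\chi$ be a smooth even cutoff function, equal to 1 near 0 and supported in $(-c_0,c_0)$. Let $f$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[1,\infty)$. Put
$$h(S)=\chi(\|w\|)\,f(n^sG).$$
We can choose $f$ either above or below the indicator of $(-\infty,0]$. By Lemma 1, it is therefore enough to expand $Eh(S)$ with a polynomial that does not depend on $f$.

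Let $Q^0$ be the test law with parameter $\theta$ for which $X_0$ is uniform on a cube, and put $Q^t=(1-t)Q^0+tQ$. The proof of Proposition 1 rests on the following lemma, which we prove first by the method of nonstationary phase.

**Lemma 2.** *Let $S^{(j)}$ be a sum of $n-j$ independent copies of $\xi(Y)$ under $Q^t$, where $0\le j\le s$ and $0\le t\le1$. Each derivative of $\Psi_{t,j}(a)=Eh(S^{(j)}+a)$ is bounded on bounded sets, uniformly in $n$, $t$, $\tau$ and $Q\in\mathcal Q_n(K)$.*

**Proof of Lemma 2.** Let $\hat h(\omega)$ be the Fourier transform of $(1+\|z\|^2)^{-d}h(S)$, where $\omega=(\omega_1,\omega')$ is dual to $(z,S')$. The vector $S'$ is bounded on the support of $h$. So (3) gives $|\hat h(\omega)|\le C_k(1+n^{-s}\|\omega\|)^{-k}$ for every $k$. Thus $\hat h$ is bounded, and
$$|\hat h(\omega)|\le C_k\|\omega\|^{-k}\quad\text{for every }k\tag{4}$$
when $\|\omega\|\ge n^{2s}$.

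We claim that (4) also holds when $\|\omega'\|\ge C_0\|\omega_1\|$, for a large constant $C_0$. Let $\partial'$ denote differentiation with respect to $S'$ in the direction $\omega'/\|\omega'\|$, and put
$$D=\partial'-\chi(G)\,\frac{\partial'G}{\|\nabla_zG\|^2}\,\nabla_zG\cdot\nabla_z .$$
By (3), the coefficients of $D$ and their derivatives are bounded on $\{\|w\|\le c_0\}$. By construction, $Df(n^sG)=0$. Also $D(\omega^\top S)\ge\|\omega\|/2$, and the derivatives of $D(\omega^\top S)$ are $O(\|\omega\|)$. Integrate by parts repeatedly, using
$$e^{-i\omega^\top S}=i\{D(\omega^\top S)\}^{-1}De^{-i\omega^\top S}.$$
Each step gains a factor $\|\omega\|^{-1}$ and leaves $f(n^sG)$ undifferentiated. This proves the claim.

By Fourier inversion, $\Psi_{t,j}(a)$ is a constant multiple of
$$\int\hat h(\omega)\,E\big[(1+\|z^{(j)}+a_1\|^2)^d\exp\{i\omega^\top(S^{(j)}+a)\}\big]\,d\omega ,$$
where $z^{(j)}$ and $a_1$ are the components of degree one. Let $\varphi(\omega)=Ee^{i\omega^\top\xi(Y)}$. Since $EY=0$ and $\|Y\|\le1$, the first $\omega_1$-derivatives of $n\varphi$ are $O(\|\omega\|)$, and the higher ones are bounded. A derivative of order $k$ of the expectation with respect to $a$ is therefore at most
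$$C(1+\|\omega\|)^{k+2d}|\varphi(\omega)|^{n-j-2d}.$$

This settles the region where (4) holds. In the remaining region $\|\omega'\|<C_0\|\omega_1\|$ and $\|\omega\|<n^{2s}$. Up to a constant, $\omega^\top\xi(Y)$ is then $\epsilon\omega_1^\top\Sigma^{-1/2}X$ plus a polynomial in $X$ with coefficients $O(\epsilon^2\|\omega_1\|)$. Applying (2) to $Q$ and to $Q^0$ gives $|\varphi(\omega)|\le1-c\min(1,\|\omega\|^2/n)$. So the integral over this region is bounded too. $\square$

**Proof of Proposition 1.** We first show that $E_Qh(S)$ is nearly a polynomial in $\lambda$, by an interpolation of Lindeberg type. Let $M$ be $n$ times the difference between the laws of $Y$ under $Q$ and under $Q^0$. It is supported in the unit ball and annihilates quadratics. By Taylor's theorem and (1), for any smooth function $k$ on the ball,
$$\int k\,dM=O\big(L^{1/(s-2)}\|k\|_{C^3}\big),\qquad\int k\,dM=\sum_{3\le|\beta|\le s-1}\frac{\partial^\beta k(0)}{\beta!}\{\lambda_\beta(Q)-\lambda_\beta(Q^0)\}+O(L\|k\|_{C^s}).$$
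The polynomial $\Lambda(t)=E_{Q^t}h(S)$ has derivatives
$$\Lambda^{(j)}(t)=\frac{n!}{(n-j)!\,n^j}\int\Psi_{t,j}\{\xi(y_1)+\dots+\xi(y_j)\}\,M(dy_1)\cdots M(dy_j).$$
Apply the two estimates to one variable at a time, using Lemma 2. The first gives $\Lambda^{(s-2)}(t)=O(L)$. The second shows that each lower derivative at $t=0$ is, up to $O(L)$, a polynomial in $\lambda(Q)$ with bounded coefficients. Expanding $\Lambda(1)$ about $t=0$, we obtain
$$E_Qh(S)=\sum_ma_{mn}(\tau)\,\lambda(Q)^m+O(L).\tag{5}$$
The sum is over monomials $\lambda^m$ of weight $\langle m\rangle\le s-3$. The $a_{mn}(\tau)$ are bounded and do not depend on $Q$.

We identify these coefficients by means of test laws. For a test law put $V=\epsilon\sum_i\{\xi(X_{0i})-E\xi(X_0)\}$. Then $z$ is the first block of $V$, and
$$S_\beta=\epsilon^{|\beta|-2}\kappa_\beta+\epsilon^{|\beta|-1}V_\beta\qquad(|\beta|\ge2).$$
The vector $\xi(X_0)$ is bounded and has nonsingular covariance. Some convolution power of its law has an absolutely continuous component (Bhattacharya and Ghosh, 1978, Lemma 2.2). Under these conditions Edgeworth expansions of every order hold in total variation (Bhattacharya and Rao, 1976, Theorem 19.5). Thus the law of $V$ is within $O(\epsilon^{s-2})$ of the signed density $\sum_{j\le s-3}\epsilon^jp_j\phi$, where $\phi$ is a centred normal density, $p_0=1$, and the polynomial $p_j$ has the parity of $j$. Put
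$$I(\epsilon,\tau,y)=\int\chi(\|w\|)\,1(G\le y)\sum_{j\le s-3}\epsilon^jp_j(V)\phi(V)\,dV .$$

This function is smooth for $(\epsilon,y)$ near $(0,0)$, negative $\epsilon$ included. Indeed, on $\{\|w\|\le c_0\}$, $G$ is smooth in $(V,\epsilon,\tau)$, with derivatives of polynomial growth in $V$. Replace the indicator by a smooth step $f_0(G-y)$ with a narrow transition. Any parameter derivative $\partial$ satisfies
$$\partial f_0(G-y)=\chi(G)\,\frac{\partial(G-y)}{\|\nabla_zG\|^2}\,\nabla_zG\cdot\nabla_zf_0(G-y).$$
Integration by parts in $z$ returns an integral of $f_0(G-y)$ against a smooth function with Gaussian decay. Repeating this bounds all derivatives independently of $f_0$, and smoothness follows on passing to the limit.

Consequently, for a test law,
$$Eh(S)=-\int I(\epsilon,\tau,n^{-s}y)f'(y)\,dy+O(\epsilon^{s-2})=\sum_{j\le s-3}\epsilon^jI_j(\tau)+O(\epsilon^{s-2}),\tag{6}$$
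where the $I_j$ are smooth and do not depend on $f$. The term $I_0$ is the stated constant term. In the invariant case, the substitution $(\epsilon,V)\mapsto(-\epsilon,-V)$ shows that $I$ is even in $\epsilon$.

Choose finitely many test laws for which the matrix with rows $(\kappa^m)_m$ is invertible. Comparing (5) with (6) gives
$$a_{mn}(\tau)\,\epsilon^{\langle m\rangle}=\sum_{j\le s-3}\epsilon^j\,b_{mj}(\tau)+O(\epsilon^{s-2}),$$
with $b_{mj}$ smooth. Boundedness of $a_{mn}$ forces $b_{mj}=0$ for $j<\langle m\rangle$. Take $A=\sum b_{mj}\epsilon^{j-\langle m\rangle}\lambda^m$. The additional errors are $O(\epsilon^{s-2-\langle m\rangle}|\lambda^m|)$, which is $O(L)$ by (1). $\square$

## 5 The bootstrap with and without a large observation

In this section and the next, $s=8$.

**Proposition 2.** *There is a polynomial $B(\alpha,\theta;\epsilon,\lambda)$, homogeneous of weight 4 and with smooth coefficients, such that under $Q$ the bootstrap region contains $g(\mu_Q)-\epsilon b$ with probability*
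$$\alpha+B\{\alpha,\theta(Q);\epsilon,\lambda(Q)\}+O\big(L+\|b\|^2+\|b\|L^{1/6}\big).$$
*This holds uniformly for $Q\in\mathcal Q_n(K)$, $\|b\|\le1$ and $\alpha$ in compact subsets of $(0,1)$.*

**Proof of Proposition 2.** Let $A^0(x,\theta;\epsilon,\lambda)$ be the expansion of $H(x;Q)$ given by Proposition 1. It has constant term $F_q(x)$ and only even weights. Off the exceptional set of Lemma 1, for $x$ in a given compact subset of $(0,\infty)$, $H(x;Q_n)$ lies strictly between the two functions
$$A^0\{x,\hat\theta;\epsilon,\lambda(Q_n)\}\pm CL(Q_n).$$
By Section 3.3, both are smooth in $(x,w,\epsilon,\theta)$, invariant under reflection, and equal to $F_q(x)$ at $(w,\epsilon)=(0,0)$. By the implicit function theorem, they equal $\alpha$ at points $x_-\le x_+$ that are smooth invariant functions of $(w,\epsilon,\alpha,\theta)$. Since $H$ is monotone, the coverage event lies between the events $\{\|T_0+W_{\hat\theta}b\|^2\le x_\pm\}$. Let $A_\pm$ be their expansions from Proposition 1.

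For a test law, $L(Q_n)=O(\epsilon^6)$ when $w$ is small, so $x_+(\alpha)\le x_-(\alpha+C\epsilon^6)$. Thus $A_+-A_-=O(\epsilon^6)$ along test laws, and $A_+=A_-$ by (T1). The coverage probability is therefore $A_++O(L)$.

At $b=0$ this polynomial has constant term $\alpha$, and only the weights 0, 2 and 4 occur. For a test law, (T2) gives $x_\pm=x_n+O(\epsilon^{5/2})$, where the nonrandom $x_n$ solves $A^0\{x_n,\theta;\epsilon,\lambda(Q)\}=\alpha$. The coverage probability is then $\alpha+O(\epsilon^{5/2})$, and (T1) removes weight 2. Let $B$ be the part of weight 4.

Finally, the constant term of $A_+$ is even in $b$, and every other monomial is $O(L^{1/6})$. This gives the stated dependence on $b$. $\square$

In the next lemma an extreme observation is resampled a Poisson number of times, as in Athreya's (1987) analysis of the infinite variance case.

**Lemma 3.** *Let $X_1,\dots,X_{n-1}$ be drawn from $P$, and let $X_n=\mu+n^{1/2}y$. The probability that the bootstrap region contains $g(\mu)$ tends to $\alpha+\psi_\alpha(\|J_\theta y\|)$, uniformly for $y$ in bounded sets.*

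**Proof of Lemma 3.** The distribution functions of $R_u$ and $R_u^*$ are jointly continuous in $u$ and their argument, and strictly increasing on $(0,\infty)$. So $\psi_\alpha$ is continuous, and it suffices to consider a sequence $y_n\to y$. Put $\eta=J_\theta y$ and $u=\|\eta\|$. We have $\hat\Sigma\to\Sigma+yy^\top$, and the delta method gives
$$\|T\{g(\mu)\}\|^2\ \to\ (Z+\eta)^\top(I+\eta\eta^\top)^{-1}(Z+\eta)$$
in distribution. The limit has the law of $R_u$.

The number of copies of $X_n$ in a resample converges in distribution to $N$. The other draws come from the empirical law of $X_1,\dots,X_{n-1}$. Under finite variance, their centred and scaled sum is conditionally asymptotically $N(0,\Sigma)$, and their covariance matrix tends to $\Sigma$, almost surely (Bickel and Freedman, 1981). The bootstrap statistic therefore converges conditionally to
$$\{Z+(N-1)\eta\}^\top(I+N\eta\eta^\top)^{-1}\{Z+(N-1)\eta\},$$
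which has the law of $R_u^*$. By Pólya's theorem $H(\cdot\,;P_n)$ converges uniformly, and the lemma follows. $\square$

The following lemma prevents observations of different sizes from cancelling each other's effects.

**Lemma 4.** *For every $\alpha$, $|\psi_\alpha(u)|\le C\min(1,u^6)$. If $\alpha>1-e^{-1}$, then $\psi_\alpha(u)\to1-\alpha$ as $u\to\infty$. There is $\alpha_0(q)<1$ such that, for each $\alpha\ge\alpha_0$ and some $c=c(\alpha,q)>0$,*
$$\psi_\alpha(u)\ge c\min(1,u^6)\quad\text{for all }u\ge0 .$$

**Proof of Lemma 4.** The Cauchy–Schwarz inequality gives $R_u\le\|Z\|^2+1$. On $\{N=0\}$, $R_u^*\to\infty$ as $u\to\infty$. Hence $x_\alpha(u)\to\infty$ if $\alpha>1-e^{-1}$, which proves the second assertion.

Define
$$\bar F_x(a,b)=\Pr\Big\{\frac{(Z_1+a)^2}{1+b}+\sum_{j\ge2}Z_j^2>x^2\Big\},\qquad D_x(u)=E\bar F_x\{(N-1)u,Nu^2\}-\bar F_x(u,u^2).$$
Then $\psi_\alpha(u)=D_x(u)$ when $x^2=x_\alpha(u)$. A change of variable gives
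$$\frac{\bar F_x(a,b)}{\bar F_x(0,0)}=E\Big[(1+b)^{1/2}\exp\big\{a(1+b)^{1/2}Z_1-\tfrac12bZ_1^2-\tfrac12a^2\big\}\ \Big|\ \|Z\|>x\Big].\tag{7}$$

Put $u=t/x$, with $0\le t\le t_0$ and $x$ bounded away from zero. For $b>0$ the exponent in (7) is at most $a^2/(2b)$. At $(a,b)=((N-1)u,Nu^2)$ it is therefore at most $N/2$ if $N\ge1$, and it is at most $t_0|Z_1|/x$ if $N=0$. At $(u,u^2)$ it is at most $1/2$. So each $t$-derivative of the integrand is bounded by a polynomial in $(N,|Z_1|/x)$ times $\exp(N/2+t_0|Z_1|/x)$. Given $\|Z\|>x$, every exponential moment of $|Z_1|/x$ is bounded uniformly in $x$. We may therefore differentiate, and let $x\to\infty$, under the expectation.

The function $D_x$ is even in $u$. Its $u^2$ coefficient vanishes because $E(N-1)^2=EN=1$. Since $E(N-1)^4=4$ and $EN(N-1)^2=EN^2=2$, its $u^4$ coefficient is
$$\tfrac12\big(\tfrac12\partial_a^2+\partial_b\big)^2\bar F_x(0,0).$$
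This is also the $u^4$ coefficient of $E\bar F_x(uZ',u^2)$, where $Z'$ is an independent standard normal variable. That function is constant in $u$, so the coefficient is zero. Hence $D_x(u)=O(u^6)$, locally uniformly in $x>0$, which proves the first assertion.

Now let $x\to\infty$. Given $\|Z\|>x$, $Z_1/x$ converges in law to the first coordinate $\Omega$ of a uniform point on the unit sphere in $\mathbb R^q$. By (7), $D_x(t/x)/\bar F_x(0,0)$ converges in $C^6[0,t_0]$ to
$$E\exp\{(N-1)t\Omega-\tfrac12Nt^2\Omega^2\}-E\exp(t\Omega-\tfrac12t^2\Omega^2)=E\big\{e^{m(t\Omega)}-1-m(t\Omega)\big\},$$
where $m(y)=e^{y-y^2/2}-1-y$. The equality uses the Poisson generating function and $E\Omega=0$.

We have $m(y)<0$ for $y>0$, and $m(y)\sim-y^3/3$ as $y\to0$. The limit is thus positive for every $t>0$, and asymptotic to $t^6E\Omega^6/18$ as $t\to0$. All these functions vanish to sixth order at zero, so the convergence remains uniform after division by $t^6$. For large $x$ it follows that
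$$D_x(u)\ge c\,(xu)^6\,\bar F_x(0,0)\qquad(0\le xu\le t_0).$$

Choose $t_0$ so that $Ee^{t_0\Omega}>3e$. For $xu\ge t_0$ and large $x$, monotonicity in $|a|$ and (7) give
$$\Pr(R_u^*>x^2)\ge e^{-1}\bar F_x(t_0/x,0)\ge3\bar F_x(0,0).$$
On the other hand,
$$\Pr(R_u>x^2)\le\Pr(\|Z\|^2>x^2-1)\le2\bar F_x(0,0),$$
because the ratio of the middle probability to $\bar F_x(0,0)$ tends to $e^{1/2}$. Hence there is $x_0$ such that $D_x(u)\ge c\min\{1,(xu)^6\}\bar F_x(0,0)$ for all $x\ge x_0$ and $u\ge0$.

Take $\alpha_0$ with $1-\alpha_0<e^{-1}\bar F_{x_0}(0,0)$. For $\alpha\ge\alpha_0$, the event $\{N=0\}$ shows that $x_\alpha(u)\ge x_0^2$ for all $u$. This gives the required bound on every bounded interval of $u$. The second assertion gives it for large $u$. $\square$

## 6 Proof of Theorem 1

Translate the data so that $\mu=0$. Step 1 separates the large observations, Step 2 identifies the contribution of the others, and Step 3 derives the characterizations.

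### 6.1 Step 1: separating the large observations

Fix a small $\rho>0$ and call $X_i$ large if $\|X_i\|>\rho n^{1/2}$. Let $\pi_n$ be the probability of this event, and let $Q$ be the law of $X$ given that it is not large. Then $\theta(Q)\to\theta$, and eventually $Q\in\mathcal Q_n(K)$ with $K$ independent of $\rho$. With $b=n^{1/2}\{g(\mu_Q)-g(0)\}$,
$$n\pi_n\le\rho^{-6}\delta_n,\qquad\|b\|\le C\rho^{-5}\delta_n,\qquad L(Q)\le C\rho^2\delta_n .$$
By Hölder's inequality, $B=O(nE_Q\|Y\|^6)=O(\delta_n)$.

Condition on the number of large observations. Two or more occur with probability $O\{(n\pi_n)^2\}=o(\delta_n)$. If there are none, apply Proposition 2. If there is one, apply Lemma 3; conditioning the others to be small changes probabilities by $O(n\pi_n)=o(1)$. The restriction to bounded $y$ in Lemma 3 is harmless, because $n\Pr(\|X\|>kn^{1/2})\le\delta_n/k$ for $k\ge1$. We obtain
$$\Delta_n=B\{\alpha,\theta(Q);\epsilon,\lambda(Q)\}+nE\{\psi_\alpha(\epsilon\Xi);\ \epsilon\|X\|>\rho\}+O(\rho^2\delta_n)+o(\delta_n),\tag{8}$$
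where the constant in the $O$ term does not depend on $\rho$.

If $E\|X\|^6<\infty$, then $\delta_n=O(n^{-2})$ and $n\pi_n=o(n^{-2})$. Also $n^2B\to B(\alpha,\theta;1,\kappa)$, where $\kappa$ lists the standardized moments of $P$ up to order six. Letting $\rho\downarrow0$ proves (i).

### 6.2 Step 2: the leading term

Write $B=\sum_{|\beta|=6}a_\beta(\alpha,\theta)\lambda_\beta+B'$, where $B'$ involves only $\epsilon$ and the $\lambda_\beta$ with $|\beta|\le5$. Put $\Pi(y)=\sum a_\beta(\alpha,\theta)(\Sigma^{-1/2}y)^\beta$. We claim that
$$\psi_\alpha(\|J_\theta y\|)=\Pi(y)+O(\|y\|^8)\qquad(y\to0).\tag{9}$$

Fix a small $y$. Consider the population that draws from $Q^0$ with probability $1-n^{-2}$, and takes each of the values $\pm n^{1/2}y$ with probability $n^{-2}/2$. It lies in a class $\mathcal Q_n(K)$ with $K$ independent of $y$. Its odd moments vanish and $\lambda_\beta=O(1/n)$ for $|\beta|=4$, so $B'=O(n^{-2})$. By Proposition 2, $n$ times its coverage error is $\Pi(y)+O(\|y\|^8)+o(1)$.

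Alternatively, condition on the number of atoms drawn. With none, the error is $O(n^{-2})$. Exactly one is drawn with probability asymptotic to $1/n$, and more with probability $O(n^{-2})$. By Lemma 3, $n$ times the coverage error tends to $\psi_\alpha(\|J_\theta y\|)$. This proves (9).

Now let $E\|X\|^6=\infty$, so that $\epsilon=o(\delta_n^{1/4})$, and return to the law $Q$ of Step 1. For $3\le k\le5$ and fixed $t$, splitting at $\|X\|=t$ and using Hölder's inequality gives
$$nE_Q\|Y\|^k\le C_t\,\epsilon^{k-2}+C\{E(\|X\|^2;\|X\|>t)\}^{(6-k)/4}\delta_n^{(k-2)/4}.$$
Since $t$ is arbitrary, the left side is $o(\delta_n^{(k-2)/4})$. Hence $B'=o(\delta_n)$. Because $\theta(Q)\to\theta$, the rest of $B$ equals
$$nE\{\Pi(\epsilon X);\ \epsilon\|X\|\le\rho\}+o(\delta_n).$$
By (9), we may replace $\Pi(\epsilon X)$ by $\psi_\alpha(\epsilon\Xi)$ at a cost of $O(\rho^2\delta_n)$. Substituting in (8) and letting $\rho\downarrow0$ proves (ii).

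### 6.3 Step 3: the characterizations

Let $q=d$, so that $\Xi\asymp\|X\|$. If $E\|X\|^6<\infty$, the displayed relation in (iii) follows from (i). Otherwise put $\delta_n'=nE\min(1,\epsilon^6\|X\|^6)$. Part (ii) and Lemma 4 give
$$c\delta_n'-o(\delta_n)\le\Delta_n,\qquad|\Delta_n|\le C\delta_n .$$
Moreover,
$$\delta_n\le\delta_n'+\sum_{k\ge0}2^{k+1}n\Pr(\|X\|>2^kn^{1/2})\le\delta_n'+\sum_{k\ge0}2^{1-k}\delta'_{4^kn}\le5\sup_{m\ge n}\delta_m' .$$
Taking suprema proves the displayed relation. The first equivalence in (iii) follows because $n^2\delta_n\uparrow E\|X\|^6$. For the second, $n\Pr(\|X\|>n^{1/2})\le\delta_n$ gives necessity, and integrating the tail bound gives sufficiency.

For (iv), Karamata's theorem gives $\delta_n=O\{n\Pr(\Xi>n^{1/2})\}$. The law of $\epsilon\Xi$, divided by $\Pr(\Xi>n^{1/2})$, converges weakly to $pu^{-p-1}du$ on each interval $[\rho,\infty)$. By Lemma 4 and Karamata's theorem, $[0,\rho)$ contributes $O(\rho^{6-p})$. This gives the stated limit. As a function of $p$, the limit is analytic on $(0,6)$. If $\alpha>1-e^{-1}$ it tends to $1-\alpha$ as $p\downarrow0$, so its zeros are isolated. $\square$

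## 7 Proof of Theorem 2

Deleting large observations makes expansions of very high order available, but introduces a bias. In Step 1 we construct ellipsoids whose coverage, and its first derivative with respect to the bias, take prescribed values. In Step 2 the deleted observations choose these values so that the errors form a perfect square. Step 3 proves the lower bound.

### 7.1 Step 1: calibrated ellipsoids

Let $\Gamma(v,x)=\Pr(\|Z+v\|^2\le x)$. At $(0,x_\alpha)$ its gradient in $v$ is zero and its Hessian in $v$ is $-k_\alpha I$, where $k_\alpha=F_q(x_\alpha)-F_{q+2}(x_\alpha)>0$. Hence the map $(v,x)\mapsto(\Gamma,\nabla_v\Gamma)$ has a nonsingular Jacobian near that point. For $\eta_1,\eta_2$ in a small ball in $\mathbb R^q$, we can therefore solve
$$\Gamma(v_0,x_0)=\alpha-k_\alpha\eta_1^\top\eta_2,\qquad\nabla_v\Gamma(v_0,x_0)=-k_\alpha(\eta_1+\eta_2)\tag{10}$$
smoothly, with $(v_0,x_0)=(0,x_\alpha)$ when $\eta_1=\eta_2=0$. Let $\sigma$ be a smooth map of $\mathbb R^q$ into that ball, equal to the identity near 0. For $y_1,y_2\in\mathbb R^d$, take $\eta_i=\sigma(J_\theta y_i)$.

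**Lemma 5.** *There are polynomials $v$ and $x$ in $(\epsilon,\lambda)$, with coefficients smooth in $(y_1,y_2,\theta)$ and constant terms $v_0$ and $x_0$, having the following property. Let $\hat v,\hat x$ be their values at $\hat\theta$ and $\lambda(Q_n)$, and put*
$$\mathcal E(y_1,y_2)=\{\gamma:\|T(\gamma)+\hat v\|^2\le\hat x\}.$$
*Write $\theta=\theta(Q)$ and $a=n^{1/2}W_\theta\{g(\mu_Q)-\gamma\}$. Uniformly for $Q\in\mathcal Q_n(K)$ and $\|y_1\|,\|y_2\|,\|a\|\le1$,*
$$\Pr\nolimits_Q\{\gamma\in\mathcal E(y_1,y_2)\}=\alpha-k_\alpha\eta_1^\top\eta_2-k_\alpha(\eta_1+\eta_2)^\top a+O(\|a\|^2+L),$$
$$\Pr\nolimits_Q\{\gamma\in\mathcal E(0,0)\}=\alpha-\tfrac12k_\alpha\|a\|^2+O\{\|a\|^3+\|a\|^2(\epsilon+\|\lambda\|)+L\}.$$

**Proof of Lemma 5.** We have $T(\gamma)=T_0+W_{\hat\theta}W_\theta^{-1}a$. So for any such $v$ and $x$, and small $t$, Proposition 1 gives an expansion $A(a,t)$ of
$$\Pr\nolimits_Q\{\|T(\gamma)+\hat v\|^2\le\hat x+t\}.$$
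Its constant term is $\Gamma(a+v_0,t+x_0)$. By (10) and Taylor's theorem in $a$, it suffices to arrange that $A(0,0)$ and $\nabla_aA(0,0)$ have no terms of positive weight.

Start with $(v,x)=(v_0,x_0)$, and suppose that the weights $1,\dots,j-1$ have been removed, where $j\le s-3$. Add to $v$ and $x$ homogeneous polynomials $v_j$ and $x_j$ of weight $j$. Under a test law $Q$, outside the event in (T2), the new event lies between the two old events in which $(a,t)$ is replaced by
$$\big(a+v_j(Q),\ t+x_j(Q)\pm C\epsilon^{j+1/2}\big).$$
Here $v_j(Q)$ and $x_j(Q)$ are the population values. By (T1), the terms of $A(a,t)$ of weight less than $j$ are unchanged, and the part of weight $j$ increases by
$$\nabla_v\Gamma(a+v_0,t+x_0)^\top v_j+\partial_x\Gamma(a+v_0,t+x_0)\,x_j .$$
The resulting change in the weight $j$ parts of $A(0,0)$ and $\nabla_aA(0,0)$ is the nonsingular Jacobian above, applied to $(v_j,x_j)$. We can thus cancel these parts using smooth coefficients. Induction on $j$ completes the proof. $\square$

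### 7.2 Step 2: the region and its coverage

Choose $\zeta>0$ with $6\zeta p_2\le\min(1,p_1-2)$, and an even $s\ge8$ with $\zeta(s-2)\ge p_2-2$. Now call $X_i$ large if $\|X_i\|>n^{1/2-\zeta}$, and put $y(X)=\epsilon X\,1(\|X\|\le n^{1/2})$. The region $\mathcal C_n$ is defined as follows.

* If there are $j\le2$ large observations, compute $\mathcal E(y_1,y_2)$ from the other $n-j$, using sample size $n-j$. Take $y_1,y_2$ to be the values $y(X_i)$ of the large observations, completed by zeros.
* If there are more than two, use $\{\gamma:\|T(\gamma)\|^2\le x_\alpha\}$.

Whenever the relevant $\hat\theta$ lies outside $\Theta$, the region is empty.

Let $P\in\mathcal P(p,K)$; all the bounds below are uniform in $P$. Let $\pi$ be the probability that $X$ is large, let $Q$ be the law of $X$ given that it is not, and let $\theta=\theta(Q)$. Put $\nu=n^{1-p/2+\zeta p}$, which tends to zero. Markov's inequality gives
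$$n\pi\le K\nu,\qquad n^{1/2}E(\|X\|;\text{large})\le K\nu .$$
For some $K'$, $Q$ belongs to $\mathcal Q_{n-j}(K')$ for $j\le2$. Under $Q$ we have $\|Y\|\le Cn^{-\zeta}$, and hence
$$L=O(n^{-\zeta(s-2)})=O(n^{2-p}),\qquad\epsilon+\|\lambda\|=O(\epsilon^{\min(1,p-2)}).$$

Define
$$a=n^{1/2}W_\theta\{g(\mu_Q)-g(\mu_P)\},\qquad\bar\eta=nE[\sigma\{J_\theta y(X)\};\text{large}].$$
Since $\mu_Q-\mu_P=\pi\mu_Q-E(X;\text{large})$,
$$a=-n^{1/2}J_\theta E(X;\text{large})+O(\epsilon\nu).$$
Both $a$ and $\bar\eta$ are $O(\nu)$. Also $\sigma\{J_\theta y(X)\}=\epsilon J_\theta X$ whenever $\|X\|\le cn^{1/2}$. Therefore
$$\|a+\bar\eta\|\le Cn^{1/2}E(\|X\|;\|X\|>cn^{1/2})+C\epsilon\nu=O(n^{1-p/2}).\tag{11}$$

Given the large observations, the others form a sample from $Q$, and Lemma 5 applies with $a$ multiplied by $(1-j/n)^{1/2}$. The cases $j=0$, $1$ and $2$ contribute to the coverage error the respective amounts
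$$-\tfrac12k_\alpha\|a\|^2,\qquad-k_\alpha\bar\eta^\top a,\qquad-\tfrac12k_\alpha\|\bar\eta\|^2,$$
each with an error $O(\nu^3+\nu^2\epsilon^{\min(1,p-2)}+L)$. Here we used $(1-\pi)^{n-j}=1+O(\nu)$. The event $j\ge3$ has probability $O(\nu^3)$. The coverage error is thus
$$-\tfrac12k_\alpha\|a+\bar\eta\|^2+O\big(\nu^3+\nu^2\epsilon^{\min(1,p-2)}+L\big).$$
By (11) and the choice of $\zeta$, this is $O(n^{2-p})$.

With probability tending to one there is no large observation. On that event, Lemma 1 gives $w\to0$ in probability, so $\hat v\to0$ and $\hat x\to x_\alpha$. Hence $\mathcal C_n$ is efficient, and (i) is proved.

### 7.3 Step 3: the lower bound

We use a rare distant atom, as in Bahadur and Savage (1956), and examine the second difference of the coverage probability in the mass of the atom. Assume without loss of generality that $0\in O$, and choose $e\in\mathbb R^d$ with $\|J_{(0,I)}e\|=1$. For $u\ge1$ and $0\le t\le1$, put $b_t=tu/(1-t/n)$. Let $P^t$ be the law that takes the value $n^{1/2}ue$ with probability $t/n$, and is otherwise $N_d(-\epsilon b_te,I)$. Every $P^t$ has mean zero.

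The coverage probability of a region $\mathcal C_n$ under $P^t$ is
$$f(t)=\sum_j\binom nj\Big(\frac tn\Big)^j\Big(1-\frac tn\Big)^{n-j}f_j(b_t).$$
Here $f_j(b)$ is the probability that $g(0)\in\mathcal C_n$ when $j$ randomly placed observations equal $n^{1/2}ue$ and the rest are $N_d(-\epsilon be,I)$. Differentiating the normal likelihood shows that the first three derivatives of $f_j$ are bounded, uniformly in $n$, $j$, $u$ and the region. The $i$th derivatives of the binomial weights have absolute sum at most $2^i$. Hence, uniformly in $n\ge2$,
$$f''(0)=u^2f_0''(0)+O(u),\qquad\sup_{0\le t\le1}|f'''(t)|\le C(u).$$

Efficiency at $N_d(0,I)$ and contiguity give $f_0(b)\to\Gamma(bJ_{(0,I)}e,x_\alpha)$ for every $b$. Since the third derivatives are bounded, $f_0''(0)\to-k_\alpha$. Fix $u$ so large that eventually $f''(0)\le-1$, and take $t=u^{-p}n^{1-p/2}$.

If $K$ is large enough, then $P^0$, $P^t$ and $P^{2t}$ belong to $\mathcal P(p,K)$ for all large $n$, since the atom contributes at most $2\|e\|^p$ to the $p$th moment. For large $n$,
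$$f(2t)-2f(t)+f(0)\le-t^2/2 .$$
So one of these three coverage probabilities differs from $\alpha$ by at least $t^2/8=u^{-2p}n^{2-p}/8$. This proves (ii). $\square$

## 8 Further discussion

1. Theorem 1(ii) concerns an effect that a typical sample does not show. An observation of size $n^{1/2}$ occurs with vanishing probability, yet such observations determine the coverage error for the populations in part (iv). At high levels they make the bootstrap region conservative.

2. The constant $\alpha_0$ is not explicit, and we have not proved that $\alpha_0\le0.95$. The proof of Theorem 1(iii) applies at any level for which the explicit function $\psi_\alpha(u)/\min(1,u^6)$ is bounded below by a positive constant. At every level above $1-e^{-1}$, part (iv) already shows that no moment of order less than six is sufficient.

3. The restriction $q=d$ in parts (iii) and (iv) is used only to compare $\Xi$ with $\|X\|$. Some such comparison is needed, since $g$ might ignore a heavy-tailed coordinate altogether.

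4. Theorem 2 depends on the region being two-sided, which allows the first derivative of coverage with respect to bias to vanish. The construction establishes the optimal rate, and we make no claim about its performance in small samples.

5. We have treated one sample and one level of resampling, under a condition somewhat stronger than Cramér's. An analogue of Theorem 1(iii) for the iterated bootstrap would need a counterpart of Lemma 4, which we do not have.
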